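# Best Constants in the Entropic $\mathcal L_p$ Limits of Feedback Control under Nonstationary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Zhu state that the error in a stabilized feedback loop satisfies $\limsup_k\|e_k\|_p\ge M\limsup_k\beta_k$. Here $M$ is the product of the magnitudes of the unstable poles, and $\beta_k$ is a normalized exponential of the conditional entropy of the disturbance. We show that this fails for nonstationary disturbances, and we find sharp replacements. We treat minimal single-input single-output linear time-invariant plants, causal controllers that keep the state bounded in mean square, and disturbances with finite conditional entropies. For every $p\in[1,\infty]$, the best constant in the inequality is the reduced height of the characteristic polynomial. It is smaller than $M$ whenever $M>1$, and the largest ratio for plants of order $n$ is of order $\sqrt n$. If both sides are replaced by arithmetic time averages, the best constant is exactly $M$. This strengthens the known entropy-rate bound from a geometric to an arithmetic mean. We also bound the loss incurred by averaging the entropy over a window of length $L$. For $p=2$ this bound is asymptotically sharp at every fixed ratio of the number of unstable poles to $L$.

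## 1 Introduction

The Bode integral says that unstable poles limit what linear feedback can achieve. Information theory extends this conclusion to arbitrary causal controllers. Martins et al. (2007) and Martins and Dahleh (2008) showed that stabilization raises the entropy rate of the error above that of the disturbance by at least $\log M$, where $M$ is the product of the magnitudes of the unstable poles. There are analogues for nonminimum-phase zeros (Okano et al., 2009), nonlinear plants (Yüksel, 2015), continuous time (Wan et al., 2022) and general sensors (Li et al., 2026); see also Fang et al. (2017). These results concern long-run information rates.

Fang and Zhu (2020) proposed a bound in terms of individual conditional entropies. For a disturbance $\{d_k\}$, put
$$
h_k=h(d_k\mid d_{0,\dots,k-1}),\qquad \beta_k=\frac{2^{h_k}}{c_p},\qquad c_p=2\,\Gamma\Big(\frac{p+1}{p}\Big)(p\mathrm e)^{1/p},\qquad c_\infty=2 .
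$$
They prove that $\|e_k\|_p\ge\beta_k$ for every strictly causal plant. Their main result (Theorem 3 there) asserts that, for a stabilized linear time-invariant (LTI) plant and without any stationarity assumption,
$$
\limsup_{k\to\infty}\|e_k\|_p\ \ge\ M\limsup_{k\to\infty}\beta_k. \tag{1}
$$
They leave its tightness open. The strongest earlier form of (1) that we know to be valid for all $p$ follows from the entropy-rate inequality. It has the long-run geometric mean of $\beta_k$ on the right.

In this paper, we determine how much of (1) is true. For minimal single-input single-output LTI plants and loops whose state is bounded in mean square, we prove the following.

- Inequality (1) fails for every $p\in[1,\infty]$ (Example 4). For every plant and every $p$, the best constant is the reduced height of the characteristic polynomial (Theorem 7). This is smaller than $M$ whenever $M>1$, by a factor that can reach, but not exceed, the order $\sqrt n$ for plants of order $n$ (Corollary 8).
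- The time average of $\|e_k\|_p$ is at least $M$ times the *arithmetic* mean of $\beta_k$, and $M$ is best possible for every plant and every $p$ (Theorem 6). This improves the entropy-rate bound by an unbounded factor.
- If $h_k$ is averaged over $L$ consecutive times, (1) holds up to an explicit function of $p$ and $m/L$, where $m$ is the number of unstable poles (Theorem 9). For $p=2$ this function is asymptotically sharp (Theorem 10).

Section 2 collects the tools. Section 3 contains the results and their counterparts for the plant output, and Section 4 concludes.

Several ideas are borrowed. The proof of Theorem 6 adapts the triangular transport of Knothe (1957), as used in Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986). The reduced height was studied in number theory by Dubickas and Jankauskas (2007). The use of Jensen's formula in Corollary 8 follows Beaucoup et al. (1998). The proof of Theorem 9 is an entropic analogue of the section–projection argument of Rogers and Shephard (1958).

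## 2 Preliminaries

Logarithms have base 2, and $h$ denotes differential entropy. We write $\|\cdot\|_p$ for the $\mathcal L_p$ norm of a random variable, and $|\cdot|_r$ for the $\ell_r$ norm of a sequence or of the coefficients of a polynomial. The conjugate exponent of $p$ is $p'$, and $p_*=\min\{p,p'\}$.

Let $f_p$ be the density proportional to $\exp(-|x|^p/p)$, and let $f_\infty$ be the uniform density on $[-1,1]$. If $\xi\sim f_p$, then $\|\xi\|_p=1$ and $h(\xi)=\log c_p$. For $p<\infty$, the *score* of $\xi$ is $\psi=-f_p'(\xi)/f_p(\xi)=\operatorname{sgn}(\xi)|\xi|^{p-1}$. It is symmetric, has all moments, and satisfies $\|\psi\|_{p'}=1$.

**Definition 1.** For a nonnegative sequence $\{t_k\}$ and $1\le r<\infty$, let
$$
\langle t\rangle_r=\limsup_{T\to\infty}\Big(\frac1T\sum_{k<T}t_k^r\Big)^{1/r},\qquad \langle t\rangle_\infty=\limsup_{k\to\infty}t_k .
$$
For a real polynomial $a(\zeta)=\prod_{i=1}^n(1-\lambda_i\zeta)$ and $1\le r\le\infty$, let
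$$
M=\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad H_r=\inf\big\{|ag|_r:\ g\in\mathbb R[\zeta],\ g(0)=1\big\}.
$$
The number $H_\infty$ is the *reduced height* of $\prod_i(z-\lambda_i)$.

**Lemma 2** (standard facts).

(i) (Dolinar, 1991.) $h(X)\le\log(c_p\|X\|_p)$ for every real random variable $X$.

(ii) (Clarkson, 1936.) If $X,Y$ are independent and $Y$ is symmetric, then $\|X+Y\|_p^{p_*}\le\|X\|_p^{p_*}+\|Y\|_p^{p_*}$.

(iii) (Grenander and Szegő, 1958.) $H_2=M$. If $\mathcal T_N$ is the $(N+n)\times N$ matrix of convolution with $a$, then $\det(\mathcal T_N^{\mathsf T}\mathcal T_N)^{1/(2N)}\to M$.

Part (ii) is Clarkson's inequality combined with $\|X+Y\|_p=\|X-Y\|_p$. For $p=1,\infty$ it is the triangle inequality. We also need a familiar one-dimensional transport estimate.

**Lemma 3.** Let $X$ have a positive, absolutely continuous density $f$ with $f'\in L^1$. Let $Q$ be nondecreasing, and suppose that $Y=Q(X)$ has a density. If both entropies are finite and $\int|Qf'|<\infty$, then
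$$
\mathbb E\big[-Yf'(X)/f(X)\big]\ \ge\ 2^{h(Y)-h(X)} .
$$

*Proof.* We have $f(x)=\int_{-\infty}^xf'=-\int_x^\infty f'$. Write $Q(x)-Q(0)$ as a Stieltjes integral and apply Fubini's theorem. This gives $-\int Qf'=\int f\,\mathrm dQ\ge\mathbb E\,Q'(X)$.

Since $Y$ has a density, the distribution functions satisfy $F_Y\circ Q=F_X$, and $F_Y'(Y)=f_Y(Y)$ almost surely. Hence $f_Y(Y)Q'(X)=f(X)$ almost surely, so $\mathbb E\log Q'(X)=h(Y)-h(X)$. Jensen's inequality finishes the proof. ∎

## 3 Sharp $\mathcal L_p$ Bounds in Feedback Control Systems

Consider the loop
$$
x_{k+1}=Ax_k+Be_k,\qquad y_k=Cx_k,\qquad z_k=K_k(y_{0,\dots,k},\omega),\qquad e_k=z_k+d_k .
$$
The realization $(A,B,C)$ is minimal of order $n$, the signals $e_k,y_k,z_k,d_k$ are scalar, and $\omega$ is the controller's source of randomness. We call the loop *admissible* if

- $\{d_k\}$ is independent of $(x_0,\omega)$;
- each $d_{0,\dots,k}$ has a density, and each $h_k$ is finite;
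- $\sup_k\mathbb E[x_k^{\mathsf T}x_k]<\infty$.

Let $a(\zeta)=\det(I-\zeta A)=\sum_ia_i\zeta^i$, with $M$ and $H_r$ as in Definition 1. Let $m$ be the number of eigenvalues $\lambda_i$ of $A$ with $|\lambda_i|>1$. In controller canonical coordinates the state is $(w_{k-1},\dots,w_{k-n})$, and
$$
e_k=\sum_{i=0}^na_iw_{k-i},\qquad y_k=\sum_{i=1}^nb_iw_{k-i},\qquad W:=\sup_k\|w_k\|_2<\infty . \tag{2}
$$
Put $\mathcal F_k=\sigma(x_0,\omega,d_{0,\dots,k})$. By induction, $x_k$, $z_k$ and $w_k-d_k$ are $\mathcal F_{k-1}$-measurable. Therefore
$$
h(w_k\mid\mathcal F_{k-1})=h(e_k\mid\mathcal F_{k-1})=h_k. \tag{3}
$$

For a given plant, let $\mathcal C_{p,r}$ be the largest constant such that
$$
\big\langle\|e\|_p\big\rangle_r\ \ge\ \mathcal C_{p,r}\,\langle\beta\rangle_r
$$
in every admissible loop. Inequality (1) corresponds to $\mathcal C_{p,\infty}\ge M$. Fang and Zhu write the stability condition as $\lim_k\mathbb E[x_k^{\mathsf T}x_k]<\infty$. The next example meets this condition literally.

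**Example 4.** Fix $p\in[1,\infty]$. Take the plant $w_k=2w_{k-1}+w_{k-2}+e_k$, $y_k=w_{k-1}$, with state $(w_{k-1},w_{k-2})$. Its poles are $1\pm\sqrt2$.

Let $d_k=\sigma_k\xi_k$, where the $\xi_k\sim f_p$ are independent, $\sigma_k=1$ for even $k$, and $\sigma_k=0.1$ for odd $k$. Then $\beta_k=\sigma_k$. Let $x_0$ and $z_0$ be standard Gaussian, independent of each other and of $\{d_k\}$, and set $z_k=-2y_k-y_{k-1}$ for $k\ge1$.

Then $w_k=d_k$ for $k\ge1$. For $k\ge3$, the moment $\mathbb E[x_k^{\mathsf T}x_k]$ is constant, and
$$
\|e_k\|_p=\|d_k-2d_{k-1}-d_{k-2}\|_p\le2.2<1+\sqrt2=M\limsup_k\beta_k .
$$

The step that fails in the proof of (1) equates the lower limit of $I(e_k;d_{0,\dots,k-1},z_0,x_0)$ with the lower limit of its Cesàro means.

To prove upper bounds on $\mathcal C_{p,r}$, it is enough to prescribe the process $w$.

**Lemma 5.** Let $\{\bar w_k\}_{k\ge0}$ have bounded second moments, joint densities and finite conditional entropies. There is an admissible loop with an LTI controller in which $h_k=h(\bar w_k\mid\bar w_{0,\dots,k-1})$ and $\|w_k-\bar w_k\|_\infty$ decays exponentially.

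*Proof.* Let $K$ be a strictly causal, internally stabilizing LTI controller with zero initial state. Put $\bar w_k=0$ for $k<0$, define $\bar e,\bar y$ by (2), and set $d=\bar e-K\bar y$. Then $d_k-\bar w_k$ is a linear function of $\bar w_{0,\dots,k-1}$, so the conditional entropies agree.

If $x_0=0$, the loop reproduces $\bar w$. An independent bounded $x_0$ adds only an exponentially decaying transient. ∎

Our first theorem shows that the factor $M$ is correct for sums over time.

**Theorem 6.** Let $p<\infty$, and let $\psi$ be the score of a variable with density $f_p$. In every admissible loop, for all $k\ge0$ and $T\ge1$,
$$
\sum_{j=k}^{k+T-1}\|e_j\|_p\ \ge\ M\sum_{j=k}^{k+T-1}\beta_j-n\,|a|_1\|\psi\|_2\,W . \tag{4}
$$
Moreover, for every $p\in[1,\infty]$ we have $\mathcal C_{p,1}=M$, and $\mathcal C_{p,r}\le M$ for $1\le r\le p$.

*Proof.* Relabel time $k$ as $0$. We use only that, for $0\le j<T$,
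$$
e_j=\sum_ia_iw_{j-i},\qquad \|w_j\|_2\le W,\qquad h(w_j\mid w_{-n,\dots,j-1})\ge h_j ,
$$
and that $w_{-n,\dots,-1}$ is square integrable. The entropy inequality follows from (3).

We may assume that no $\lambda_i$ lies on the unit circle. Otherwise, apply the result to $\varrho^jw_j$ and $a(\varrho\zeta)$, and let $\varrho\uparrow1$.

*Step 1: a reference process.* For large $N$, let $\xi_j\sim f_p$, $j\in\mathbb Z/N\mathbb Z$, be independent, with scores $\psi_j$. Define a cyclically stationary process $u$ by $\sum_ia_iu_{j-i}=\xi_j$. The determinant of this system has modulus $\Delta_N=\prod_i|1-\lambda_i^N|$, and $\Delta_N^{1/N}\to M$.

Order the indices as $T-N,\dots,T-1$, and let $\eta_j=h(u_j\mid u_{<j})$. By stationarity, $\eta_j$ is nonincreasing. By the chain rule, $\sum_j\eta_j=N\log c_p-\log\Delta_N$.

The last term $\eta_{T-1}$ is finite and does not depend on $N$. Indeed, conditioning on all other coordinates of $u$ confines $\xi$ to a line. The direction of this line is $(a_0,\dots,a_n)$ in $n+1$ consecutive coordinates, and the other coordinates of $\xi$ are independent of these. Consequently, for $0\le j<T$,
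$$
\eta_j\le\eta_0\le\frac{N\log c_p-\log\Delta_N-(T-1)\eta_{T-1}}{N-T+1}\ \xrightarrow[N\to\infty]{}\ \log\frac{c_p}{M}. \tag{5}
$$

*Step 2: a triangular coupling.* Inequality (4) depends only on the law of $w_{-n,\dots,T-1}$, so we may realize this vector as follows. Draw $w_{<0}=w_{-n,\dots,-1}$ independently of $\xi$. For $0\le j<T$, let $U_j$ be the conditional distribution function of $u_j$ given $u_{<j}$, evaluated at $u_j$. Let $w_j$ be the $U_j$-quantile of its prescribed conditional law given $w_{-n,\dots,j-1}$. Since $U_j$ is uniform and independent of $(u_{<j},w_{<0})$, the joint law is the required one.

The density of $u$ is proportional to $\exp(-\sum_l|\xi_l|^p/p)$. It is positive and locally Lipschitz, with integrable gradient. Its negative logarithmic derivative in $u_j$ is
$$
S_j=\sum_ia_i\psi_{j+i}.
$$
Integrating out the later coordinates shows that the conditional density of $u_j$ given $u_{<j}$ has negative logarithmic derivative $\mathbb E[S_j\mid u_{\le j}]$.

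Given $(u_{<j},w_{<0})$, the variable $w_j$ is a nondecreasing function of $u_j$. Also, $S_jw_j$ is integrable by the Cauchy–Schwarz inequality. We apply Lemma 3 conditionally and then use Jensen's inequality, obtaining
$$
\mathbb E[S_jw_j]\ \ge\ 2^{h_j-\eta_j}. \tag{6}
$$

*Step 3: summation.* With $a_i=0$ outside $0\le i\le n$,
$$
\sum_{j=0}^{T-1}\mathbb E[S_jw_j]=\sum_{l=0}^{T+n-1}\mathbb E\Big[\psi_l\sum_{j=0}^{T-1}a_{l-j}w_j\Big].
$$
For $l<T$, the inner sum differs from $e_l$ by a linear function of $w_{<0}$, which is independent of the centered variable $\psi_l$. Such a term therefore equals $\mathbb E[\psi_le_l]\le\|e_l\|_p$. Each of the other $n$ terms is at most $|a|_1\|\psi\|_2W$.

Combining this with (5) and (6) and letting $N\to\infty$ proves (4). Hence $\mathcal C_{p,1}\ge M$ for $p<\infty$. The case $p=\infty$ follows because $\|e_j\|_\infty\ge\|e_j\|_p$ and $c_p\to2$.

*Step 4: sharpness.* Let $E\subset\mathbb R^{N+n}$ be the range of $\mathcal T_N$. Let $v\in E$ have density $Z^{-1}\prod_jf_p(v_j)$ with respect to Lebesgue measure on $E$.

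The constant $Z$ is the value at the origin of the density of the projection onto $E^\perp$ of an i.i.d. $f_p$ vector. That density is even and log-concave, so it is largest at the origin. Its covariance is $\sigma^2I_n$, where $\sigma^2$ is the variance of $f_p$. Its entropy thus lies between $-\log Z$ and $\frac n2\log(2\pi\mathrm e\sigma^2)$, which gives $Z\ge(2\pi\mathrm e\sigma^2)^{-n/2}$.

For $p<\infty$, homogeneity gives $\mathbb E\sum_j|v_j|^p=N$. For $p=\infty$ we have $|v_j|\le1$. In both cases,
$$
h(v)=\log Z+(N+n)\log c_p-\tfrac np\log\mathrm e\ \ge\ N\log c_p-O(1).
$$
By Lemma 2(iii), the vector $\mathcal T_N^{-1}v\in\mathbb R^N$ has entropy at least $N\log(c_p/M)-o(N)$.

Form $\bar w$ by concatenating independent copies of this vector, each followed by $n$ zeros, and adding $\varepsilon$ times independent $f_p$ noise to every sample. The noise makes all conditional entropies finite and decreases none of them. In the loop of Lemma 5, the power mean inequality gives, for $1\le r\le p$,
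$$
\big\langle\|e\|_p\big\rangle_r\le1+\varepsilon|a|_1,\qquad \langle\beta\rangle_r\ge\langle\beta\rangle_1\ge\frac{N}{N+n}\cdot\frac{1-o(1)}{M}.
$$
Let $N\to\infty$ and $\varepsilon\to0$. ∎

If $\beta_k$ alternates between $1$ and $\varepsilon$, the entropy-rate bound is $M\sqrt\varepsilon$, whereas Theorem 6 gives $M(1+\varepsilon)/2$. The theorem also shows that (1) is correct whenever $h_k$ converges, in particular for stationary disturbances. No assumption on the entropy of $x_0$ is needed.

### 3.1 From Time Averages to Upper Limits

Put $\kappa_p=c_p/(c_2\|G\|_{p'})$ for $p>1$, where $G$ is standard Gaussian.

**Theorem 7.** Let $p,r\in[1,\infty]$. For every plant, $\mathcal C_{p,r}\le H_r$. Furthermore:

(a) If $r\ge\max\{p,p'\}$, then $\mathcal C_{p,r}=H_r$. In particular, for every $p$, the best constant in (1) is $H_\infty$.

(b) If $p>1$, then $\mathcal C_{p,r}\ge\kappa_pH_{\max\{r,2\}}$.

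*Proof.* *Upper bound.* Fix a polynomial $g$ with $g(0)=1$, put $s=ag$, and take $T>\deg s$. Let $\sigma_k=1$ if $T$ divides $k$, and $\sigma_k=\varepsilon$ otherwise. Apply Lemma 5 to $\bar w_k=\sum_{j\le k}g_j\sigma_{k-j}\xi_{k-j}$, with independent $\xi_k\sim f_p$. Then $\beta_k=\sigma_k$ and
$$
\|e_k\|_p\le|s_{k\bmod T}|+\varepsilon|s|_1+o(1).
$$
Thus $\langle\beta\rangle_r\ge T^{-1/r}$ and $\langle\|e\|_p\rangle_r\le T^{-1/r}|s|_r+\varepsilon|s|_1$. Let $\varepsilon\to0$ and minimize over $g$.

*A dual sequence.* Put $\bar r=\max\{r,2\}$ and $H=H_{\bar r}$. Then $H\ge1$ is the distance from $a$ to the span of $\{\zeta^ja:j\ge1\}$ in $\ell_{\bar r}$, or in the space of null sequences if $\bar r=\infty$. The Hahn–Banach theorem gives $\{\gamma_j\}_{j\ge0}$ with $|\gamma|_{\bar r'}=1$ such that
$$
\sum_ia_i\gamma_i=H,\qquad\sum_ia_i\gamma_{j+i}=0\quad(j\ge1).
$$
A solution of a linear recurrence that tends to zero decays exponentially, so $\gamma\in\ell_1$. By (2), with convergence in $\mathcal L_2$,
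$$
\sum_{j\ge0}\gamma_je_{k+j}=Hw_k+\text{a linear function of }w_{k-n,\dots,k-1}. \tag{7}
$$

*Test variables.* Take $q=p$ in case (a), assuming for now that $p<\infty$, and take $q=2$ in case (b). Let $U_k$ be the conditional distribution function of $d_k$ given $d_{0,\dots,k-1}$, evaluated at $d_k$. Let $\xi_k$ be the $U_k$-quantile of $f_q$, and let $\psi_k$ be its score.

Each $\psi_k$ is symmetric, $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$, the variable $w_k$ is almost surely a nondecreasing function of $\xi_k$. Lemma 3, (3) and Jensen's inequality give $\mathbb E[\psi_kw_k]\ge2^{h_k}/c_q$. Then (7) yields
$$
\frac{H\,2^{h_k}}{c_q}\ \le\ \sum_{j\ge0}\gamma_j\,\mathbb E[\psi_ke_{k+j}]. \tag{8}
$$
Let $\Lambda=\|\psi_k\|_{p'}$. It equals $1$ in case (a) and $\|G\|_{p'}$ in case (b). Both lower bounds follow from
$$
\frac{H}{c_q}\,\langle2^{h}\rangle_r\ \le\ \Lambda\,\big\langle\|e\|_p\big\rangle_r . \tag{9}
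$$

*Proof of (9).* If $r=\infty$, then $|\gamma|_1=1$, and the right side of (8) is at most $\Lambda\sup_{j\ge k}\|e_j\|_p$. This proves (9). Letting $p\to\infty$ also settles the postponed case $p=r=\infty$ of (a).

Now let $r<\infty$. For real coefficients $\alpha_k$,
$$
\Big\|\sum_k\alpha_k\psi_k\Big\|_{p'}\le\Lambda|\alpha|_{\bar r'} . \tag{10}
$$
In case (a) this follows from Lemma 2(ii), since $\bar r'\le p_*$. In case (b) the sum is Gaussian and $\bar r'\le2$.

Fix $R$, $T$ and weights $\theta_0,\dots,\theta_{T-1}\ge0$ with $|\theta|_{r'}=1$. Put
$$
\Psi_l=\sum_{k:\ 0\le l-k\le R}\gamma_{l-k}\theta_k\psi_k .
$$
By (10), $\|\Psi_l\|_{p'}^{\bar r'}\le\Lambda^{\bar r'}\sum_k|\gamma_{l-k}|^{\bar r'}\theta_k^{\bar r'}$. Since $r'\ge\bar r'$, Young's convolution inequality shows that the sequence $\{\|\Psi_l\|_{p'}\}$ has $\ell_{r'}$ norm at most $\Lambda$.

Truncating the sum in (8) at $j=R$ changes it by at most $\varepsilon_R=\|\psi_0\|_2|a|_1W\sum_{j>R}|\gamma_j|$. Multiply (8) by $\theta_k$, sum over $k$, and apply Hölder's inequality:
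$$
\frac H{c_q}\sum_{k<T}\theta_k2^{h_k}\le\sum_{l<T+R}\mathbb E[\Psi_le_l]+\varepsilon_RT^{1/r}\le\Lambda\Big(\sum_{l<T+R}\|e_l\|_p^r\Big)^{1/r}+\varepsilon_RT^{1/r}.
$$
Maximize over $\theta$, divide by $T^{1/r}$, and let $T\to\infty$ and then $R\to\infty$. This gives (9). ∎

The next result compares $H_r$ with $M$.

**Corollary 8.** Let $2<r\le\infty$. For every plant with $M>1$,
$$
\big(\mathrm e(m+1)\big)^{\frac1r-\frac12}M\ \le\ H_r\ <\ M .
$$
In particular, $\mathcal C_{p,r}<M$ for every $p$. For every sufficiently large $n$, some plant of order $n$ has $M\ge0.74\,(n+1)^{\frac12-\frac1r}H_r$.

*Proof.* Let $s=ag$ with $g(0)=1$. Since $s_0=1$, the norm $|s|_r$ is at most the $\ell_r$ norm of the pair $(1,\sqrt{|s|_2^2-1})$. By Lemma 2(iii), $H_r\le|(1,\sqrt{M^2-1})|_r<M$.

For the lower bound, let $0<\varrho<1$ and $1/\tau=1-2/r$. Jensen's formula and Parseval's identity on the circle $|\zeta|^2=\varrho$, followed by Hölder's inequality, give
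$$
M^2\varrho^m\le\sum_j\varrho^js_j^2\le|s|_r^2\,(1-\varrho^\tau)^{-1/\tau}.
$$
Take $\varrho^\tau=m/(m+1)$.

Choi and Erdélyi (2014) proved that the average Mahler measure of the degree-$n$ polynomials with coefficients $\pm1$ is $(0.7493\ldots+o(1))\sqrt{n+1}$. Choose such a polynomial $a$ with at least the average measure and with $a(0)=1$, and let $y_k=w_{k-1}$. This plant is minimal, $M$ is the Mahler measure of $a$, and $H_r\le|a|_r=(n+1)^{1/r}$. ∎

For these plants $H_\infty=1$, although $M\ge0.74\sqrt n$. The gap of order $\sqrt n$ persists if $\mathbb E[x_k^{\mathsf T}x_k]$ is required to converge. As in Example 4, make $w_k=d_k=\sigma_k\xi_k$ for large $k$, now with $\sigma_k=1$ at multiples of $n$ and $\sigma_k=\varepsilon$ elsewhere. Eventually the second moment of the state is constant and $\|e_k\|_p\le2+n\varepsilon$.

### 3.2 Special Cases

#### 3.2.1 When $p=2$

Here $\kappa_2=1$, so Theorems 6 and 7 determine every constant:
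$$
\mathcal C_{2,r}=M\quad(1\le r\le2),\qquad\mathcal C_{2,r}=H_r\quad(2\le r\le\infty).
$$
The case $r=2$ is essentially the classical minimum-energy bound (see Braslavsky et al., 2007). If $M>1$, then $r=2$ is the largest exponent for which the factor $M$ is valid.

#### 3.2.2 When $p=\infty$

For maximum deviations, $\mathcal C_{\infty,1}=M$ and $\mathcal C_{\infty,\infty}=H_\infty$. Since $\kappa_\infty=\mathrm e^{-1/2}$, every $\mathcal C_{\infty,r}$ lies between $\mathrm e^{-1/2}H_{\max\{r,2\}}$ and $H_{\max\{r,2\}}$.

A first-order plant with pole $\lambda>1$ has $H_\infty=\max\{1,\lambda-1\}$. The lower bound follows from $s_0=1$ and $s(1/\lambda)=0$. The choice $g_j=\max\{0,1-j/N\}$ approaches it as $N\to\infty$.

### 3.3 A Finite-Window Characterization

The counterexamples use disturbances whose entropy is large only at isolated times. We now ask how long the entropy must stay large before the factor $M$ takes effect. Define
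$$
\beta^{[L]}=\limsup_{k\to\infty}\,(\beta_k\cdots\beta_{k+L-1})^{1/L},\qquad\Phi(t)=\frac{t^t}{(1+t)^{1+t}} .
$$
The function $\Phi$ is decreasing. It tends to $1$ as $t\to0$, and $\Phi(t)\sim1/(\mathrm et)$ as $t\to\infty$.

**Theorem 9.** Let $m\ge1$, $L\ge1$ and $p\in[1,\infty]$. In every admissible loop,
$$
\limsup_{k\to\infty}\|e_k\|_p\ \ge\ \Phi(m/L)^{1/p_*}\,M\,\beta^{[L]} .
$$

*Proof.* The unstable part of the state obeys $x^u_{k+1}=A_ux^u_k+B_ue_k$ in $\mathbb R^m$. Here $(A_u,B_u)$ is controllable and $|\det A_u|=M$. For a random sequence $v$ bounded in $\mathcal L_1$, put
$$
X(v)=-\sum_{j\ge0}A_u^{-j-1}B_uv_j .
$$
Boundedness of the state in mean square implies $x_k^u=X(e_k,e_{k+1},\dots)$.

Let $h^*$ be the supremum of $h(X(v))$ over all $v$ with $\sup_j\|v_j\|_p\le1$, where $h=-\infty$ if there is no density. The vectors $X(v)$ have uniformly bounded first moments, so $h^*<\infty$. Independent uniform $v_j$ and controllability give $h^*>-\infty$.

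Fix $k$ and let $J=\sup_{j\ge k}\|e_j\|_p>0$, which we may assume finite. Choose such a sequence $v$, independent of the loop, with $h(X(v))\ge h^*-\varepsilon$. Multiplying $v$ by an independent random sign does not decrease this entropy, so we may take $v$ symmetric. For $0<\theta<1$, set
$$
v_j'=\theta^{1/p_*}v_j+(1-\theta)^{1/p_*}e_{k+j}/J .
$$
By Lemma 2(ii), $\|v'_j\|_p\le1$.

Let $X_0=X(v')$, $X_L=X(v_L',v'_{L+1},\dots)$ and $V=v'_{0,\dots,L-1}$. Then $X_L-A_u^LX_0$ is a linear function of $V$. By subadditivity and Lemma 2(i),
$$
h(X_0,V)+L\log M=h(X_L,V)\le h^*+L\log c_p .
$$
On the other hand, $X_0=\theta^{1/p_*}X(v)+(1-\theta)^{1/p_*}x_k^u/J$, and $x^u_k$ is $\mathcal F_{k-1}$-measurable. The chain rule and (3) give
$$
\begin{aligned}
h(X_0,V)&\ge h(X_0\mid\mathcal F_{k-1})+h(V\mid\mathcal F_{k-1},v)\\
&\ge h^*-\varepsilon+\frac m{p_*}\log\theta+\frac L{p_*}\log(1-\theta)-L\log J+\sum_{j<L}h_{k+j}.
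\end{aligned}
$$
The term $h^*$ cancels between the two estimates. Letting $\varepsilon\to0$, we obtain
$$
J\ge\big(\theta^{m/L}(1-\theta)\big)^{1/p_*}M\,(\beta_k\cdots\beta_{k+L-1})^{1/L}.
$$
Take $\theta=m/(m+L)$ and let $k\to\infty$. ∎

For $p=2$, the function $\Phi$ cannot be improved at any point.

**Theorem 10.** Let $p=2$, $t>0$ and $\delta>0$. For every sufficiently large $L$, there is an admissible loop with $m\le tL$, an LTI controller and independent Gaussian disturbances such that $\beta^{[L]}=1$ and
$$
\limsup_{k\to\infty}\|e_k\|_2\ \le\ (1+\delta)\,\Phi(t)^{1/2}M .
$$

*Proof.* We construct a sensitivity function that delays different frequency bands by different multiples of a length slightly above $L$. Fix a small $\varepsilon>0$. Integrals over the unit circle use normalized arc length.

*Step 1: the bands.* The geometric distribution on $\{0,1,\dots\}$ with mean $t$ has entropy $-\log\Phi(t)$. Condition it on $\{0,\dots,I\}$ to obtain probabilities $\pi_0,\dots,\pi_I$. Then $\sum_ii\pi_i<t$, and the entropy of $\pi$ tends to $-\log\Phi(t)$ as $I\to\infty$.

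Partition the circle, up to finitely many points, into sets $\Omega_i$ of measure $\pi_i$, each a union of two conjugate open arcs. Consider the function equal to $1/\pi_i$ on $\Omega_i$. Its integral over each $\Omega_i$ is $1$, and the integral of its logarithm is the entropy of $\pi$. Its Fejér means are even, lie between $1$ and $\max_i1/\pi_i$, and converge almost everywhere.

Take $I$ large and apply the Fejér–Riesz theorem to a Fejér mean of high order. We obtain a real polynomial $F$, without zeros in the closed unit disc, such that
$$
\int_{\Omega_i}|F|^2\le(1+\varepsilon)^2\quad(0\le i\le I),\qquad F(0)=2^{\int\log|F|}\ge(1-\varepsilon)\Phi(t)^{-1/2}. \tag{11}
$$

*Step 2: the delays.* Choose $0<\eta<1/2$ with $4\eta\max_{|\zeta|=1}|F|\le\varepsilon$. For an integer $D\ge1$ and $1\le i\le I$, let $Z_i=\{\alpha:\alpha^{iD}=\eta\}$. Write
$$
\hat\alpha=\frac{\alpha}{|\alpha|},\qquad b_\alpha(\zeta)=|\alpha|\,\frac{1-\zeta/\alpha}{1-\bar\alpha\zeta}.
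$$
Let $Z=\bigcup_{i\ge1}\{\alpha\in Z_i:\hat\alpha\in\Omega_i\}$ and $\Theta_D=\prod_{\alpha\in Z}b_\alpha$. This Blaschke product has real coefficients and degree $D\sum_ii\pi_i+O(1)$.

Define a unimodular function $\chi_D$ by
$$
\Theta_D(\zeta)=\chi_D(\zeta)\,\frac{\zeta^{iD}-\eta}{1-\eta\zeta^{iD}}\qquad(\zeta\in\Omega_i).
$$
The fraction equals $1$ if $i=0$, and $-\prod_{\alpha\in Z_i}b_\alpha$ if $i\ge1$. It differs from $\zeta^{iD}$ by at most $4\eta$.

Fix $\zeta\in\Omega_i$. Up to a fixed sign, $\chi_D(\zeta)$ is a quotient of products of $O(D)$ factors $b_\alpha(\zeta)$, all with $\hat\alpha\notin\Omega_i$. These $\hat\alpha$ stay a fixed distance from $\zeta$. For such $\alpha\in Z_l$,
$$
\ln b_\alpha(\zeta)=-\frac{\ln(1/\eta)}{lD}\cdot\frac{\hat\alpha+\zeta}{\hat\alpha-\zeta}+O(D^{-2}).
$$
The points $\hat\alpha$ with $\alpha\in Z_l$ are equally spaced, with spacing $2\pi/(lD)$. The sums of these logarithms are therefore Riemann sums over fixed arcs, up to $O(1/D)$. Hence $\chi_D$ converges almost everywhere to a unimodular function $\chi$.

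Put $F_i=\chi F\mathbf 1_{\Omega_i}$. These functions do not depend on $D$, and their $L^2$ norms are at most $1+\varepsilon$. By bounded convergence, for large $D$,
$$
\Big\|\Theta_DF-\sum_i\zeta^{iD}F_i\Big\|_{L^2}\le2\varepsilon .
$$
Choose $R$ so that truncating the Fourier series of all the $F_i$ to $[-R,R]$ causes a total $L^2$ error of at most $\varepsilon$. Set $D=L+2R$. Any $L$ consecutive integers meet at most one of the intervals $[iD-R,iD+R]$. Thus, for large $L$,
$$
\text{any $L$ consecutive Taylor coefficients of $\Theta_DF$ have $\ell_2$ norm at most }1+4\varepsilon. \tag{12}
$$

*Step 3: the loop.* Take the plant with $a(\zeta)=\prod_{\alpha\in Z}(1-\zeta/\alpha)$ and $y_k=w_{k-1}$. It is minimal, $M=1/\Theta_D(0)$, and $m=|Z|\le tL$ for large $L$. Put
$$
g(\zeta)=\frac{F(\zeta)}{F(0)\prod_{\alpha\in Z}(1-\bar\alpha\zeta)},\qquad s=ag=\frac{M}{F(0)}\,\Theta_DF .
$$
Read $\zeta$ as the unit delay. Both $g$ and $1/g$ are stable, and $g(0)=1$. So the controller $\zeta^{-1}(a-1/g)$ is causal and stable. It gives $w=gd$ and $e=sd$, up to exponentially decaying transients.

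Let the $d_k$ be independent centered Gaussians, with standard deviation $1$ when $k\bmod P<L$ and $\sigma<1$ otherwise. Then $\beta^{[L]}=1$, and by (12),
$$
\limsup_k\mathbb E\,e_k^2\le\Big(\frac{(1+4\varepsilon)M}{F(0)}\Big)^2+\sum_{j>P-L}s_j^2+\sigma^2|s|_2^2 .
$$
The last two terms are arbitrarily small for large $P$ and small $\sigma$. The claim follows from (11), provided $\varepsilon$ was chosen small enough. ∎

Theorem 9 gives the factor $(1-o(1))M$ when $L/m\to\infty$. Theorem 10 shows that, for $p=2$, no window of length proportional to $m$ gives this factor for all plants.

### 3.4 From Unstable Poles to Nonminimum-Phase Zeros

Let $\rho=b_\nu$ be the first nonzero coefficient $b_i$ in (2). It is the first nonzero Markov parameter of the plant. Put
$$
\tilde a(\zeta)=\rho^{-1}\sum_ib_{\nu+i}\zeta^i=\prod_\varphi(1-\varphi\zeta),
$$
where $\varphi$ runs over the finite zeros of the plant, with multiplicity.

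**Corollary 11.** Theorems 6, 7 and 9 remain true if $e_k$ is replaced by $y_{k+\nu}/\rho$, and $a,M,H_r,m$ are replaced by $\tilde a$ and the corresponding quantities. In particular, for every $p\in[1,\infty]$, every admissible loop satisfies
$$
\big\langle\|y\|_p\big\rangle_1\ge|\rho|\prod_\varphi\max\{1,|\varphi|\}\,\langle\beta\rangle_1,\qquad\limsup_k\|y_k\|_p\ge|\rho|\,H_\infty(\tilde a)\limsup_k\beta_k ,
$$
and both constants are best possible for every plant.

*Proof.* We have $y_{k+\nu}/\rho=\sum_i\tilde a_iw_{k-i}$ and $\tilde a(0)=1$. The proofs of Theorems 6 and 7 use only a relation of this form, the bound $W$, (3) and Lemma 5.

For Theorem 9, regard $(w_{k-1},\dots,w_{k-n+\nu})$ as the state of the controllable companion system with input $y_{k+\nu}/\rho$. Its poles are the numbers $\varphi$. Its input differs from $d_k$ by an $\mathcal F_{k-1}$-measurable term, so the same proof applies. ∎

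By Corollary 8, the output bound in Section 3.3 of Fang and Zhu (2020) therefore fails in some admissible loop for every plant with a zero outside the closed unit disc. Like (1), it is correct when $h_k$ converges.

## 4 Conclusion

For admissible loops around minimal single-input single-output LTI plants, the cost of instability under a nonstationary disturbance depends on how the error is aggregated over time. For every $p$, the best constant is the product of the unstable pole magnitudes for arithmetic averages, and the reduced height for upper limits. For $p=2$, the worst-case loss over windows of length $L$ is asymptotically $\Phi(m/L)^{1/2}$.

Two questions remain for $p\ne2$. We have not determined $\mathcal C_{p,r}$ exactly for $1<r<\max\{p,p'\}$, and we have not shown that Theorem 9 is sharp.
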